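# The Price of Variational Inference in Thompson Sampling for contextual bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how much regret Thompson sampling (TS) pays for replacing a non-Gaussian posterior with its Gaussian variational approximation. The setting is a generalized linear bandit with dimension $d$, $K$ arms, horizon $T$, worst-case contexts, and a Gaussian prior under which the parameter has norm about $S$. The optimal Bayesian regret is of order $\sqrt{dT\log K}$. We prove matching upper and lower bounds showing that, at the best variance inflation, Variational Inference (VI) multiplies this rate by $1+S^3/d$, whereas the Laplace approximation multiplies it by $1+S$. For logistic rewards these laws hold up to $S\approx d^{3/8}$ and $S\approx d^{1/4}$ respectively, and beyond those points every inflation gives linear regret. In particular, at $S=d^{1/3}$ and for horizons up to $\exp(cd^{1/9})$, unmodified variational TS is nearly optimal while Laplace TS has linear regret however it is inflated. The proofs rest on a sharp bound for the error of the variational mean that holds for every data set.

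## 1 Introduction

In a contextual bandit, a learner repeatedly picks an arm from a changing list and observes the reward of that arm only. Thompson sampling (Thompson, 1933) draws a parameter from the posterior and plays the arm that is best for the draw. Outside conjugate models the posterior has no closed form, and it is commonly replaced by a Gaussian. The Laplace approximation centers this Gaussian at the mode (Chapelle & Li, 2011). VI chooses it by minimizing a Kullback–Leibler divergence.

Clavier, Huix and Durmus (2024) argue for the second choice with their algorithm VITS. They appeal to the fact that VI locates the posterior mean more accurately (Katsevich & Rigollet, 2024), and they expect this to matter in high dimension. Their $\tilde O(d^{3/2}\sqrt T)$ regret bound, however, concerns the linear Gaussian model, where both approximations are exact. This leaves open what VI costs when it is really an approximation, and whether it ever gives lower regret than the Laplace method. We answer both questions for the Bayesian regret of generalized linear bandits.

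The **first contribution** is an upper bound. In logistic bandits, variational TS without tempering, inflation or warm-up has regret $\tilde O(\sqrt{dT\log K})$ for parameter norms up to $S=d^{1/3}$. The bound does not involve the minimal slope of the link, which is then exponentially small.

The **second contribution** is a set of matching lower bounds. They identify the price of VI as $1+S^3/d$ and that of the Laplace method as $1+S$, and they locate the points at which inflation stops helping. They also show that VI loses its advantage when it is fitted at any fixed temperature other than one.

The **last contribution** concerns VI itself. We bound the error of the variational mean sharply, for arbitrary designs. We also show that, for smooth and well-conditioned log-concave posteriors built from $n$ observations, this mean is accurate once $n\gg d^{4/3}$.

**Related work.** Bayesian regret bounds for exact TS are given by Russo & Van Roy (2014), Neu et al. (2022) and Zhu et al. (2026). Frequentist analyses of Gaussian samplers typically inflate the covariance by a factor of order $d$ (Agrawal & Goyal, 2013; Abeille & Lazaric, 2017). For generalized linear models, see Kveton et al. (2020), Faury et al. (2022) and Perneczky et al. (2026). Jaiswal et al. (2026) obtain $\tilde O(d^{3/2}\sqrt T)$ for an exact tempered posterior. Phan et al. (2019) show that a small, adversarially chosen inference error can cause linear regret. To our knowledge, no earlier result gives the sharp regret of the variational approximation in a nonlinear model, or separates it from that of the Laplace approximation.

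On the inference side, Katsevich & Rigollet (2024) bound the standardized error of the variational mean by $(d/\sqrt n)^3$ when $d^2\lesssim n$. Katsevich & Katsevich (2026) go beyond that range with higher-order Laplace expansions. Both works use operator norms of the derivatives of the log-posterior, which can be large for the designs that arise in bandits.

Several ideas in our proofs are borrowed. Aligning many small biases with a single arm is due to Hamidi & Bayati (2020). The use of convexity of the optimal value follows Abeille & Lazaric (2017), and the Hermite expansion follows Katsevich & Rigollet. Dehaene & Barthelmé (2015) used Brascamp–Lieb inequalities to study the mean of expectation propagation. Log-determinant corrections to the mode go back at least to Tierney & Kadane (1986).

**Notation.** We write $\|x\|_A^2=x^\top Ax$, and $g$ denotes a standard Gaussian vector. Two positive definite matrices $A,A'$ are *within a factor* $\Lambda$ if $A/\Lambda\preceq A'\preceq\Lambda A$. The positive constants $c,C$ may change from line to line. In upper bounds they are absolute, except that they depend on $\kappa$ when bounded curvature (defined below) is assumed. In lower bounds they may depend on the reward family and on the temperature.

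## 2 Thompson sampling for contextual bandits

**Contextual bandit:** An arm is a pair $a=(\phi_a,o_a)$, made of a feature $\phi_a\in\mathbb R^d$ and a known offset $o_a\in\mathbb R$. Its index is $u_a(\theta)=o_a+\phi_a^\top\theta$. The parameter $\theta^\star$ is drawn from the prior. Then, at each round $t\le T$, where $T\ge2$:

- a list $\mathcal A_t$ of at most $K$ arms is revealed, chosen by an arbitrary rule from the past observations;
- the learner selects $a_t\in\mathcal A_t$;
- the reward $r_t$ has density $\exp(ru-b(u))$ with respect to a fixed measure, where $u=u_{a_t}(\theta^\star)$.

The mean reward is $b'(u)$. We study the worst-case Bayesian regret
$$\mathrm{BReg}=\sup_{\text{context rules}}\ \mathbb E\sum_{t=1}^T\Big[\max_{a\in\mathcal A_t}b'(u_a(\theta^\star))-b'(u_{a_t}(\theta^\star))\Big].$$

**Thompson sampling:** Write $u_i=u_{a_i}$ and $\phi_i=\phi_{a_i}$. Under the prior $\mathrm N(0,\sigma^2I)$, the posterior is $\pi_t\propto e^{-U_t}$, where
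$$U_t(\theta)=\frac{\|\theta\|^2}{2\sigma^2}+\sum_{i<t}\big[b(u_i(\theta))-r_iu_i(\theta)\big].$$
The Hessian of $U_t$ is
$$H_t(\theta)=\sigma^{-2}I+\sum_{i<t}b''(u_i(\theta))\phi_i\phi_i^\top .$$
We denote the mode, mean and covariance of $\pi_t$ by $\hat\theta_t,\bar\theta_t,\Gamma_t$, and set $V_t=\sigma^{-2}I+\sum_{i<t}\phi_i\phi_i^\top$.

**Variational inference TS:** The variational posterior $q_t=\mathrm N(m_t,\Sigma_t)$ minimizes $\mathrm{KL}(q\,|\,\pi_t)$ over nondegenerate Gaussians. Since $U_t$ is strongly convex, it is unique and satisfies (Lambert et al., 2022)
$$\mathbb E_{q_t}\nabla U_t=0,\qquad \Sigma_t^{-1}=\mathbb E_{q_t}H_t. \tag{1}$$
*Tempered VI*, as in VITS, uses the target $e^{-\eta U_t}$, and the second equation becomes $\Sigma_t^{-1}=\eta\,\mathbb E_{q_t}H_t$. The *Laplace* pair is $(m_t,\Sigma_t)=(\hat\theta_t,H_t(\hat\theta_t)^{-1})$. As a benchmark, we also consider the *ideal* pair $(\bar\theta_t,H_t(\bar\theta_t)^{-1})$.

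> **Algorithm 1 (Gaussian TS with inflation $\beta>0$).** At round $t$, compute $(m_t,\Sigma_t)$, draw $\tilde\theta_t\sim\mathrm N(m_t,\beta^2\Sigma_t)$, and play $a_t\in\arg\max_{a\in\mathcal A_t}u_a(\tilde\theta_t)$.

Its regret is denoted by $\mathrm{BReg}(\beta)$. The unmodified algorithm has $\beta=1$.

## 3 Main results

### 3.1 Generalized linear bandit

**Assumption 3.1.** We have $0<b''\le1$ and $|b^{(k)}|\le b''$ for $k=3,4,5$.

Logistic rewards, with $b(u)=\log(1+e^u)$, satisfy this assumption. Indeed, with $x=1-2b'\in(-1,1)$, the three ratios $b^{(k)}/b''$ are $x$, $(3x^2-1)/2$ and $3x^3-2x$. We say that the model has *bounded curvature* if, in addition, $b''\ge1/\kappa$. An example is $b(u)=\log(1+e^u)+u^2/4$.

**Assumption 3.2.** All features satisfy $\|\phi_a\|\le1$, and the prior is $\mathrm N(0,\sigma^2I)$ with $\sigma\le1/2$.

Both assumptions are in force for all results on this model. The typical norm of $\theta^\star$ is $S=\sigma\sqrt d$. Put $L=\log(2KT)$ and
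$$\delta=\begin{cases}\sigma^3\sqrt d=S^3/d&\text{for VI},\\ \sigma\sqrt d=S&\text{for Laplace, and for tempered VI with fixed }\eta\ne1,\\ 0&\text{for the ideal pair}.\end{cases}$$

**Theorem 3.3 (upper bound).** *Consider the variational, Laplace or ideal pair. Suppose that either*

- *(A) $\beta\ge1$ and $\sigma(\beta+\delta)L^{3/2}\le c$, or*
- *(B) the model has bounded curvature and $\beta\ge\sqrt\kappa$.*

*Then*
$$\mathrm{BReg}(\beta)\le C\beta\,e^{C\delta^2/\beta^2}\sqrt{dTL\log T}.$$

The next theorem shows that neither the factor $\beta$ nor the exponential factor can be removed. It also shows that logistic rewards require a restriction on $\sigma\beta$.

**Theorem 3.4 (lower bounds).** *Let $2\le K\le2^{d/2}$ and $T\ge Cd/\sigma^2$.*

*(i) Every algorithm has $\mathrm{BReg}\ge c\min\{T,\sqrt{dT\log K}\}$.*

*For VI, Laplace and tempered VI, and every $\beta>0$:*

*(ii) $\mathrm{BReg}(\beta)\ge c\min\{T,\beta\sqrt{dT\log K}\}$.*

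*(iii) If $b'''\not\equiv0$ and $\delta\ge C$, then $\mathrm{BReg}(\beta)\ge c\min\{1,\sigma\delta\}\min\{T,e^{c\delta^2/\beta^2}\}$.*

*(iv) If rewards are logistic and $\sigma\beta\ge\log T$, then $\mathrm{BReg}(\beta)\ge cT$.*

The condition $b'''\not\equiv0$ excludes only Gaussian rewards. Together, the two theorems give our main result.

**Corollary 3.5 (the price of approximation).** *Let $b'''\not\equiv0$, $2\le K\le2^{d/2}$ and $T\ge C\sigma^{-2}d\log K$. Consider VI or Laplace. If the model has bounded curvature, or if $\sigma(1+\delta)L^{3/2}\le c$, then*
$$c\min\Big\{T,\,(1+\delta)\sqrt{\tfrac{dT\log K}{\log T}}\Big\}\le\inf_{\beta>0}\mathrm{BReg}(\beta)\le C(1+\delta)\sqrt{dTL\log T}.$$
*If rewards are logistic and $\sigma\delta\ge C\log^{3/2}T$, then $\inf_{\beta>0}\mathrm{BReg}(\beta)\ge cT$. The lower bounds also hold for tempered VI.*

The ideal pair attains the rate of Theorem 3.4(i) up to logarithms, so the whole price comes from the error in the mean. With bounded curvature, $\sigma=1/2$, $\log K\asymp d$ and $T\ge Cd^3$, optimally inflated VI has regret $\tilde\Theta(d^{3/2}\sqrt T)$. In that regime the exponent $3/2$ is unavoidable for VI, even on average over the prior.

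**Corollary 3.6 (separation).** *Take logistic rewards, $K=2$, $S=d^{1/3}$ and $Cd^{4/3}\le T\le\exp(cd^{1/9})$. Then VI has $\mathrm{BReg}(1)\le C\sqrt{dT}\log T$. The Laplace approximation, and tempered VI with any fixed $\eta\neq1$, have $\mathrm{BReg}(\beta)\ge cT$ for every $\beta>0$.*

Two deterministic context sequences suffice for this lower bound.

**Comparison table.** The table summarizes the logistic case for $K$ and $T$ polynomial in $d$, ignoring logarithms. The price is the factor multiplying $\sqrt{dT\log K}$, and it applies until the threshold in the last column.

| | Optimal without inflation | Price at the best inflation | Linear regret at every inflation |
|---|---|---|---|
| Laplace | $S\lesssim1$ | $1+S$ | $S\gtrsim d^{1/4}$ |
| VI | $S\lesssim d^{1/3}$ | $1+S^3/d$ | $S\gtrsim d^{3/8}$ |

### 3.2 Accuracy of the variational mean

Theorem 3.3 relies on the following deterministic estimate.

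**Theorem 3.7.** *Fix any finite data set, and let $(m,\Sigma)$ be the variational or the Laplace pair.*

*(i) The matrices $\Sigma^{-1}$ and $H(m)$ are within a factor $1+C\sigma^2$, and so are $\Gamma^{-1}$ and $H(\bar\theta)$.*

*(ii) If $\sigma\delta\le c$, or if the model has bounded curvature, then $\|m-\bar\theta\|_{\Sigma^{-1}}\le C\delta$.*

The design in Appendix C.2 attains the order in (ii) for every non-Gaussian family. For general designs, the standardized third derivative of $U$ can have operator norm of order $\sigma$. The bound of Katsevich & Rigollet is then of order $(\sigma d)^3$ and requires $\sigma d\lesssim1$, whereas ours is $\sigma^3\sqrt d$.

An improvement is also available outside generalized linear models. The scaling below is that of a standardized posterior from $n$ observations.

**Proposition 3.8.** *Let $U\in C^4(\mathbb R^d)$ satisfy $\frac12I\preceq\nabla^2U\preceq2I$, $\|\nabla^3U\|_{\rm op}\le n^{-1/2}$ and $\|\nabla^4U\|_{\rm op}\le n^{-1}$ everywhere, with $n\ge Cd$. Then the means of $\pi\propto e^{-U}$ and of its Gaussian variational approximation satisfy $\|m-\bar\theta\|\le Cd^2n^{-3/2}$.*

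This gains a factor $d$ over the known rate and relaxes $n\gtrsim d^2$ to $n\gtrsim d$. In exchange, the hypotheses on $U$ are global, and hence stronger than those of Katsevich & Rigollet.

## 4 Conclusion and perspectives

The accuracy of the variational mean yields a large and sharply quantified advantage in regret. To keep it, one should fit the untempered posterior and apply any inflation only when sampling.

Our results concern Bayesian regret under worst-case contexts, with a correctly specified model and the exact minimizer (1). They do not count optimization steps. In the logistic case, condition (A) restricts the horizon to be at most exponential in a power of $1/\sigma$. It would be interesting to know the price of VI under i.i.d. contexts, and that of richer variational families.

## A Proof of the regret bound

The classical facts (F1)–(F3) used below are stated in Appendix D.

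### A.1 Proof of Theorem 3.3

Let $D=C\delta$ be the bound of Theorem 3.7(ii), with $D=0$ for the ideal pair. Set
$$\ell=\sqrt{20L},\qquad\lambda=1+\frac1{6\ell^2},\qquad B=\beta e^{D^2/\beta^2}\ge\max\{\beta,D\}.$$
Fix a round $t$ and drop its index. Let $\mathbb E_t$, $\mathbb P_t$ and the norm $\|\cdot\|_{L^2}$ be conditional on the past and on $\mathcal A_t$. Under this conditioning, $\theta^\star\sim\pi$ and $\tilde\theta=m+\beta\Sigma^{1/2}g$ are independent.

Put $s_a=\|\phi_a\|_\Sigma\le\sigma$, and write $\phi_a^\top(\tilde\theta-m)=\beta s_a\xi_a$. Here $\xi_a$ is standard Gaussian, or zero if $\phi_a=0$. Let $A$ be the arm played, and define
$$J(\theta)=\max_{a\in\mathcal A_t}u_a(\theta),\quad Z(\theta)=(J(\theta)-J(m))_+,\quad G=J(\theta^\star)-u_A(\theta^\star),\quad\omega^2=\mathbb E_ts_A^2 .$$

**1. A good event.** Let $\mathcal C$ be the convex set of all $\theta$ such that $|\phi^\top(\theta-\bar\theta)|\le\sigma\ell$ for every feature $\phi$ that was played earlier or is now available. Let
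$$\mathsf E=\{\theta^\star\in\mathcal C\}\cap\{\max_a|\xi_a|\le\ell\}.$$
By (F1), a union bound and Cauchy–Schwarz,
$$\mathbb P_t(\mathsf E^c)\le(2KT)^{-8},\qquad\sum_a\mathbb E_t[\xi_a^2\mathbf 1_{|\xi_a|>\ell}]\le T^{-2}. \tag{2}$$
The variable $M=\max_a|\phi_a^\top(\theta^\star-m)|+\max_a|\phi_a^\top(\tilde\theta-m)|$ satisfies $Z(\theta^\star)\le M$, $G\le2M$ and $\|M\|_{L^2}\le\sqrt K(1+D+\beta)$. Hence
$$\mathbb E_t[(Z(\theta^\star)+G)\mathbf 1_{\mathsf E^c}]\le CB/T. \tag{3}$$

**2. Control of the curvature.** Assumption 3.1 gives
$$e^{-|x|}b''(u)\le b''(u+x)\le e^{|x|}b''(u). \tag{4}$$
We claim that, for some $\Lambda\le\min\{C,\lambda^2\beta^2\}$,
$$H(\theta)\text{ and }\Sigma^{-1}\text{ are within a factor }\Lambda\text{ for all }\theta\in\mathcal C. \tag{5}$$
In case (A), we have $|\phi_i^\top(\theta-m)|\le\sigma(\ell+D)$ on $\mathcal C$. Theorem 3.7(i) and (4) give the factor $(1+C\sigma^2)e^{\sigma(\ell+D)}$, which is at most $\lambda^2$ when the constant in (A) is small enough. In case (B), both matrices lie between $V/\kappa$ and $V$, so $\Lambda=\kappa$ works.

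On $\mathsf E$ we have $0\le J(m)-u_A(m)\le2\beta\sigma\ell$. Thus $J(\theta^\star)$ and $u_A(\theta^\star)$ both lie within $\sigma(D+\ell+2\beta\ell)$ of $J(m)$. This radius is bounded in case (A). In both cases, therefore, $b''$ is within a factor $C$ of $w=b''(J(m))\le1$ on that interval.

**3. The gap between indices.** Let $Y=u_A(\tilde\theta)-u_A(m)=\beta s_A\xi_A$. Then $Z(\tilde\theta)\le|Y|$, and (2) gives $\|Y\|_{L^2}\le\beta(\ell\omega+1/T)$. We decompose
$$G\le Z(\theta^\star)+[J(m)-u_A(m)]+[u_A(m)-u_A(\theta^\star)].$$
Lemma A.1 bounds the mean of the first term by $CB(\ell\omega+1/T)$. The second term equals $J(m)-J(\tilde\theta)+Y$, so its mean is at most $\mathbb E_tY$ by convexity of $J$. By independence, the third has mean $\mathbb E_t[\phi_A^\top(m-\bar\theta)]\le D\omega$. Altogether,
$$\mathbb E_tG\le CB(\ell\omega+1/T).$$

**4. Conclusion.** By Step 2, the regret of the round is at most $CwG+G\mathbf 1_{\mathsf E^c}$. By (3) and Step 3, its conditional mean is at most $CB(\ell w\omega+1/T)$. Define
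$$x_t=b''(u_{a_t}(\theta^\star))\,\|\phi_{a_t}\|^2_{H_t(\theta^\star)^{-1}}\le1 .$$
Step 2 gives $ws_A^2\le Cx_t$ on $\mathsf E$, so $w^2\omega^2\le C\,\mathbb E_tx_t+1/T$.

Since $\det H_{t+1}(\theta^\star)=(1+x_t)\det H_t(\theta^\star)$, we have
$$\sum_tx_t\le2\sum_t\log(1+x_t)\le2d\log(1+T),$$
as in Abbasi-Yadkori et al. (2011). Summing over rounds and applying Cauchy–Schwarz gives $\mathrm{BReg}(\beta)\le CB\ell\sqrt{dT\log T}$. ∎

### A.2 Main lemmas

**Lemma A.1.** *In the setting above,*
$$\mathbb E_tZ(\theta^\star)\le Ce^{D^2/\beta^2}\big(\|Z(\tilde\theta)\|_{L^2}+\beta/T\big).$$

*Proof.* Let $\pi'$ be $\pi$ conditioned on $\mathcal C$, with mean $\bar\theta'$. By (3), it suffices to bound $\mathbb E_{\pi'}Z$. Theorem 3.7(i) and (5) give $\Gamma\preceq C\Sigma$. Hence, for every $x$,
$$|x^\top(\bar\theta'-\bar\theta)|=\frac{|\mathbb E_\pi[x^\top(\theta-\bar\theta)\mathbf 1_{\mathcal C^c}]|}{\pi(\mathcal C)}\le C\|x\|_\Sigma .$$
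It follows that $\|\bar\theta'-m\|_{\Sigma^{-1}}\le D+C$.

By (5), $\pi'$ has a log-concave density with respect to $\mathrm N(0,\lambda^2\beta^2\Sigma)$. We apply (F1) to the convex function $Z$, and then the Cauchy–Schwarz bound $\mathbb Ef(g+v)\le e^{\|v\|^2/2}\|f(g)\|_{L^2}$. With $Z_\lambda=Z(m+\lambda\beta\Sigma^{1/2}g)$, this gives
$$\mathbb E_{\pi'}Z\le\mathbb E_tZ(\bar\theta'+\lambda\beta\Sigma^{1/2}g)\le Ce^{D^2/\beta^2}\|Z_\lambda\|_{L^2}.$$

It remains to remove $\lambda$. For $z>0$ and $s_a>0$, put $y_a=(z+J(m)-u_a(m))/(\beta s_a)>0$. Then $Z_\lambda>z$ exactly when $\xi_a>y_a/\lambda$ for some $a$.

For the arms with $y_a\le2\ell$, Lemma A.2 bounds the probability of this union by $e\,\mathbb P_t(Z(\tilde\theta)>z)$, because $2\ell(1+2\ell)(1-1/\lambda)\le1$. For any other arm, $\xi_a>y_a/\lambda$ forces $\xi_a>\ell$ and $\beta\xi_a>z$. Integrating against $2z\,dz$ and using (2), we obtain
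$$\|Z_\lambda\|_{L^2}^2\le e\|Z(\tilde\theta)\|_{L^2}^2+\beta^2T^{-2}. \qquad∎$$

**Lemma A.2.** *Let $n_1,\dots,n_k$ be unit vectors, let $0<y_j\le\bar y$, and put $p(s)=\mathbb P(\exists j:\ n_j^\top g>sy_j)$. Then $p(s)\le e^{\bar y(1+\bar y)(1-s)}p(1)$ for $0<s\le1$.*

*Proof.* We use the normal-ray argument of Nazarov (2003). Discard redundant constraints. Let $F_j$ be the facets of $P_s=\{x:n_j^\top x\le sy_j\ \forall j\}$, and let $\gamma_j$ be the integral of the Gaussian density over $F_j$. By the coarea formula, $p$ is absolutely continuous and $-p'(s)=\sum_jy_j\gamma_j$.

The sets $F_j+(0,\infty)n_j$ lie outside $P_s$. They are disjoint, because projection onto $P_s$ is unique. The $j$-th has Gaussian measure
$$\gamma_j\int_0^\infty e^{-sy_j\tau-\tau^2/2}d\tau\ge\frac{\gamma_j}{1+\bar y},$$
by the standard lower bound on Mills' ratio. Thus $-p'\le\bar y(1+\bar y)p$, and we integrate. ∎

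## B Accuracy of the variational mean

### B.1 Proof of Theorem 3.7

We show that the posterior mean and the variational mean are both nearly stationary points of the convex function
$$\Psi(\theta)=U(\theta)+\tfrac12\log\det H(\theta).$$
At a given point $\mu$, write $w_i=b''(u_i(\mu))$, $h_{ij}=\phi_i^\top H(\mu)^{-1}\phi_j$ and $h_i=h_{ii}$. The definition of $H$ gives
$$h_i\le\sigma^2,\qquad\sum_iw_ih_i\le d,\qquad\sum_jw_jh_{ij}^2\le h_i. \tag{6}$$

In Steps 1–3, $p$ is either $\pi$ or $q$, the point $\mu$ is its mean, and expectations are under $p$. In both cases $\mathbb E\nabla U=0$. The variables $X_i=\phi_i^\top(\theta-\mu)$ are centered and log-concave, and they are $\sigma$-sub-Gaussian by (F1). By (F3) and Cauchy–Schwarz,
$$\mathbb E[|X_i|^ke^{|X_i|}]\le C(\mathbb EX_i^2)^{k/2}\le C\sigma^k,\qquad k=2,4. \tag{7}$$

**1. Covariances.** Both $f=b''$ and $f=1/b''$ satisfy $|f''|\le3f$ and the bounds in (4). Taylor's formula and (7) then give, with $\varrho=1+C\sigma^2$,
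$$\mathbb E\,b''(u_i(\theta))\le\varrho w_i,\qquad\mathbb E[1/b''(u_i(\theta))]\le\varrho/w_i .$$
The first inequality implies $\mathbb EH\preceq\varrho H(\mu)$.

To use the second, fix $x$ and put $y=H(\mu)^{-1}x$, so that $x=\sigma^{-2}y+\sum_iw_i(\phi_i^\top y)\phi_i$. Cauchy–Schwarz gives
$$x^\top H(\theta)^{-1}x=\sup_{v\neq0}\frac{(x^\top v)^2}{v^\top H(\theta)v}\le\frac{\|y\|^2}{\sigma^2}+\sum_i\frac{w_i^2(\phi_i^\top y)^2}{b''(u_i(\theta))}.$$
Taking expectations yields $\mathbb E[H^{-1}]\preceq\varrho H(\mu)^{-1}$.

Finally, $(\mathbb EH)^{-1}\preceq\mathrm{Cov}(p)\preceq\mathbb E[H^{-1}]$. For $\pi$ this is (F2), and for $q$ it follows from (1) and convexity of the matrix inverse. This proves (i), whose Laplace case is immediate. It also gives $|\mathbb EX_i^2-h_i|\le C\sigma^2h_i$.

**2. Third moments.** They vanish under $q$. Under $\pi$, let $Y_i=\phi_i^\top H(\mu)^{-1}\nabla U(\theta)$. Integration by parts, which is valid since $\nabla U$ is Lipschitz and $\pi$ has Gaussian tails, gives
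$$\mathbb E[Y_iX_i]=h_i,\qquad\mathbb E[Y_iX_i^2]=2h_i\,\mathbb EX_i=0,$$
$$\mathbb EY_i^2=\phi_i^\top H(\mu)^{-1}(\mathbb EH)H(\mu)^{-1}\phi_i\le\varrho h_i .$$
Hence $\mathbb E(X_i-Y_i)^2\le2(\varrho-1)h_i$, and
$$|\mathbb EX_i^3|=|\mathbb E[(X_i-Y_i)X_i^2]|\le C\sigma h_i^{3/2}\le C\sigma^2h_i .$$

**3. Near-stationarity.** Expand $b'$ to third order around $u_i(\mu)$. By (4), (7) and Steps 1–2,
$$\mathbb E\,b'(u_i(\theta))=b'(u_i(\mu))+\tfrac12b'''(u_i(\mu))h_i+\varepsilon_i,\qquad|\varepsilon_i|\le C\sigma^2w_ih_i .$$
On the other hand, $\nabla\Psi(\mu)=\nabla U(\mu)+\frac12\sum_ib'''(u_i(\mu))h_i\phi_i$. So the identity $\mathbb E\nabla U=0$ reads $\nabla\Psi(\mu)=-\sum_i\varepsilon_i\phi_i$. By Cauchy–Schwarz and (6), for every $v$,
$$|v^\top\nabla\Psi(\mu)|\le C\sigma^2\Big(\sum_iw_ih_i^2\Big)^{1/2}\|v\|_{H(\mu)}\le C\sigma^3\sqrt d\,\|v\|_{H(\mu)}. \tag{8}$$
At the mode we have $\nabla U=0$, and the same computation gives
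$$|v^\top\nabla\Psi(\hat\theta)|\le\tfrac12\sigma\sqrt d\,\|v\|_{H(\hat\theta)}. \tag{9}$$

**4. Convexity.** The computation parallels that for the volumetric barrier of Vaidya (1996). At any point, with $v_i=\phi_i^\top v$,
$$v^\top\nabla^2\Psi\,v=\|v\|_H^2+\tfrac12\sum_ib^{(4)}(u_i)h_iv_i^2-\tfrac12\sum_{i,j}b'''(u_i)b'''(u_j)h_{ij}^2v_iv_j .$$
By (6) and $|v_iv_j|\le(v_i^2+v_j^2)/2$, each of the two sums has absolute value at most $\sigma^2\|v\|_H^2$. Hence $\nabla^2\Psi\succeq(1-\sigma^2)H\succeq\frac34H$.

**5. Conclusion.** Let $v=m-\bar\theta$ and $N=\max\{\|v\|_{H(m)},\|v\|_{H(\bar\theta)}\}$, so that $\|v\|\le\sigma N$. Integrate along the segment from the endpoint attaining the maximum. By (4), Step 4, (8) and (9),
$$\frac{3N^2}{4(1+\sigma N)}\le\frac34N^2\int_0^1e^{-\tau\sigma N}d\tau\le v^\top(\nabla\Psi(m)-\nabla\Psi(\bar\theta))\le C\delta N .$$
Thus $N\le C\delta(1+\sigma N)$, which gives $N\le C\delta$ when $\sigma\delta\le c$. Under bounded curvature the inner product is at least $3N^2/(4\kappa)$, and no smallness condition is needed. Together with (i), this proves (ii). ∎

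### B.2 Proof of Proposition 3.8

Put $a=n^{-1/2}$ and $H=\nabla^2U$. By (F2) and (1), both $\Gamma$ and $\Sigma$ lie between $I/2$ and $2I$. Applying the Poincaré inequality of (F2) twice shows that any $f$ with bounded Hessian is within $2\sup\|\nabla^2f\|_F$ of an affine function in $L^2(\pi)$.

Let $Q=\nabla U-\Gamma^{-1}(\theta-\bar\theta)$. Integration by parts shows that $Q$ is orthogonal to affine functions and that $\mathbb E_\pi QQ^\top=\mathbb E_\pi H-\Gamma^{-1}$. For a unit vector $v$, the function $f=v^\top\nabla U$ has $\|\nabla^2f\|_F\le a\sqrt d$, and $v^\top Q$ is its residual after projection on affine functions. Therefore
$$0\preceq\mathbb E_\pi H-\Gamma^{-1}\preceq4da^2I,\qquad\|Q\|_{L^2(\pi)}\le2da. \tag{10}$$

Let $\gamma=\mathrm N(\bar\theta,\Gamma)$. Following Stein's method, define
$$\psi(\theta)=\int_0^\infty\Big[\mathbb Ef\big(\bar\theta+e^{-\tau}(\theta-\bar\theta)+\sqrt{1-e^{-2\tau}}\,\Gamma^{1/2}g\big)-\mathbb E_\gamma f\Big]d\tau .$$
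Then $(\theta-\bar\theta)^\top\nabla\psi-\operatorname{tr}(\Gamma\nabla^2\psi)=f-\mathbb E_\gamma f$, and $\|\nabla^3\psi\|_F\le d\|\nabla^3\psi\|_{\rm op}\le da^2/3$. Integrating against $\pi$, and using $\mathbb E_\pi f=0$, gives $\mathbb E_\gamma f=\mathbb E_\pi[Q^\top\Gamma\nabla\psi]$. We may subtract any affine map from $\nabla\psi$ in this expression. Hence (10) gives $\|\mathbb E_\gamma\nabla U\|\le Cd^2a^3$.

By Taylor's formula, $\mathbb E_\pi H$ and $\mathbb E_qH$ are within $Cda^2$ of $H(\bar\theta)$ and $H(m)$ respectively, in operator norm. With (1) and (10), this yields $\|\Sigma-\Gamma\|_{\rm op}\le C(da^2+a\|m-\bar\theta\|)$. Strong convexity, followed by Gaussian interpolation between the two covariances, now gives
$$\tfrac12\|m-\bar\theta\|\le\|\mathbb E_{\mathrm N(\bar\theta,\Sigma)}\nabla U\|\le\|\mathbb E_\gamma\nabla U\|+\tfrac12da\|\Sigma-\Gamma\|_{\rm op}\le Cd^2a^3+Cda^2\|m-\bar\theta\| .$$
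The last term is absorbed on the left when $n\ge Cd$. ∎

## C Proof of the lower bounds

### C.1 Proof of Theorem 3.4(i) and (ii)

Let $k=\lfloor\log_2K\rfloor\le d/2$ and $\zeta=\sqrt{d/(4T)}$. At round $t$, let $v_1,\dots,v_k$ be orthonormal eigenvectors for the $k$ smallest eigenvalues of $V_t$. Since $\operatorname{tr}V_t\le2T$, these eigenvalues are at most $\zeta^{-2}$. We have $\Gamma_t^{-1}\preceq V_t$ and $\Sigma_t^{-1}\preceq CV_t$. So $X_j(\theta)=v_j^\top(\theta-\bar\theta_t)$ has standard deviation at least $\zeta$ under the posterior, and at least $c\beta\zeta$ under the sampler.

Offer the $2^k$ arms
$$u_z(\theta)=k^{-1/2}\sum_jz_j\big(X_j(\theta)+\epsilon_j\alpha\big),\qquad z\in\{\pm1\}^k,$$
where $0\le\alpha\le k^{-1/2}$ and the signs $\epsilon_j$ are chosen below. The features have unit norm. Given the past, the played arm $z$ is independent of $\theta^\star$. Its index gap is
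$$G=2k^{-1/2}\sum_jG_j,\qquad G_j=\big(-z_j(X_j(\theta^\star)+\epsilon_j\alpha)\big)_+ .$$

For (i), take $\alpha=0$. By (F3), $G_j\ge c\zeta$ with probability at least $c$.

For (ii), take $\alpha=\min\{\beta\zeta,k^{-1/2}\}$ and choose $\epsilon_j$ so that $\epsilon_jX_j(m_t)\le0$. The sampler then plays $z_j=-\epsilon_j$ with probability at least $c$. Independently, $\epsilon_jX_j(\theta^\star)\ge0$ with probability at least $c$. When both occur, $G_j\ge\alpha$.

In both cases, $\mathbb P_t(G_j\ge x)\ge p$ for a constant $p>0$, with $x=c\zeta$ or $x=\alpha$. So, with probability at least $p/2$, at least $pk/2$ coordinates satisfy $G_j\ge x$, and then $G\ge px\sqrt k$. Moreover $\mathbb E_tu_z(\theta^\star)^2\le2$, so $|u_z(\theta^\star)|\le C$ outside an event of probability $p/4$. As $b''$ is bounded below on compact sets, each round has expected regret at least $c\min\{1,x\sqrt k\}$. Summing over rounds proves both claims. ∎

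### C.2 Proof of Theorem 3.4(iii)

Multiplying all features by a common factor is equivalent to multiplying $\sigma$ by that factor. At the cost of constants, we may therefore assume that $\sigma$ is as small as Lemma C.1 requires. Take $o$ and $n$ from that lemma.

**1. Building the bias.** For each $j\le d$, offer the single arm $(e_j,o)$ for $n$ rounds, where $e_j$ is the $j$-th basis vector. This takes at most $T/2$ rounds. The posterior is then a product measure. So is each approximation, because $H$ is diagonal and the equations (1) decouple.

The errors $\bar\theta_j-m_j$ are thus i.i.d. By Lemma C.1, they are bounded by $C\sigma\delta/\sqrt d$, and their mean is at least $c\sigma\delta/\sqrt d$ in absolute value.

Let $\phi=\pm d^{-1/2}(1,\dots,1)$. The variable $\phi^\top\bar\theta$ has mean zero and variance at most $\sigma^2$. For the appropriate sign, we therefore have
$$\mathbb E[\phi^\top m]=-2\Delta,\qquad\Delta\ge c\sigma\delta,\qquad\operatorname{Var}(\phi^\top m)\le C\sigma^2 .$$
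When $\delta\ge C$, Chebyshev's inequality shows that the event $\mathsf F=\{\phi^\top\theta^\star\ge0,\ \phi^\top m\le-\Delta\}$ has probability at least $1/4$.

**2. The unexplored arm.** In every later round, offer the arms $(0,0)$ and $(\phi,o')$, with $o'=\min\{1,\Delta/2\}$. Playing $(0,0)$ does not change the posterior. On $\mathsf F$, each such play costs at least $b'(o')-b'(0)\ge c\min\{1,\sigma\delta\}$.

On $\mathsf F$, and until the second arm is first played, its sampled index has mean at most $-\Delta/2$ and standard deviation at most $C\beta\sigma$. It is therefore chosen with probability at most $\frac12e^{-c\delta^2/\beta^2}$ per round. With conditional probability at least $1/2$, it stays unplayed for $\lfloor\min\{T/2,e^{c\delta^2/\beta^2}\}\rfloor$ rounds. ∎

**Lemma C.1.** *Let $d=1$ and $b'''(o)\neq0$. There is $\nu\in\{1,2\}$ such that the following holds for all small enough $\sigma$. After $n=\lceil\nu/\sigma^2\rceil$ plays of the arm $(1,o)$,*
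$$|\bar\theta-m|\le C\sigma^k\ \text{ for all data},\qquad|\mathbb E[\bar\theta-m]|\ge c\sigma^k .$$
*Here $k=4$ for VI, and $k=2$ for Laplace and for tempered VI with $\eta\ne1$.*

*Proof.* For a fixed $\eta>0$, let $q=\mathrm N(m_\eta,s^2)$ be the variational approximation of $e^{-\eta U}$. Since $s^{-2}=\eta(\sigma^{-2}+n\mathbb E_qb''(o+\theta))$, we have $c\sigma\le s\le C\sigma$. Define
$$W(x)=\eta U(m_\eta+sx)-x^2/2-\text{const},\qquad\mathbb EW(g)=0 .$$
The stationarity equations say that $\mathbb EW'(g)=\mathbb EW''(g)=0$. Also $|W^{(j)}|\le C\sigma^{j-2}$ for $j=3,4,5$, and $x^2/2+W$ is $c$-strongly convex.

Put $\alpha_j=\mathbb EW^{(j)}(g)$. With the Hermite polynomials $\mathrm{He}_3=x^3-3x$ and $\mathrm{He}_4=x^4-6x^2+3$, write
$$W=\frac{\alpha_3}6\mathrm{He}_3+\frac{\alpha_4}{24}\mathrm{He}_4+R .$$
Then $\mathbb ER^{(j)}(g)=0$ for $j\le4$, and $|R^{(5)}|\le C\sigma^3$. Descending induction on $j$ gives $|R^{(j)}(x)|\le C\sigma^3(1+|x|)^{5-j}$. All the remainders below are uniform in the data.

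*The mode.* The standardized mode $\hat x$ solves $\hat x+W'(\hat x)=0$. Strong convexity gives $|\hat x|\le C|W'(0)|\le C\sigma$. Hence $W'(\hat x)=-\alpha_3/2+O(\sigma^2)$, and
$$\hat\theta-m_\eta=s\alpha_3/2+O(\sigma^3). \tag{11}$$

*The mean.* For $\eta=1$, we have $\bar\theta-m_1=s\,\mathbb E[ge^{-W(g)}]/\mathbb Ee^{-W(g)}$. Expand $e^{-W}$ to third order. The remainder is at most $W^4(1+e^{-W})$. It contributes $O(\sigma^4)$, since $|W|\le C\sigma(1+|x|)^5$ and $e^{-x^2/2-W}\le Ce^{-cx^2}$. The same bounds give $\mathbb Ee^{-W}=1+O(\sigma)$.

Now $\mathbb E[gW]=\mathbb EW'=0$, while $\mathbb E[g\,\mathrm{He}_3\mathrm{He}_4]=24$ and $\mathbb E[g\,\mathrm{He}_3^3]=324$. All other terms vanish by parity or are $O(\sigma^4)$. Thus
$$\bar\theta-m_1=s\Big(\frac{\alpha_3\alpha_4}6-\frac{\alpha_3^3}4\Big)+O(\sigma^5). \tag{12}$$
Equations (11) and (12) give the upper bounds of the lemma.

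*The limits.* Since $\mathbb E\bar\theta^2\le\sigma^2$, these bounds imply that $m_\eta\to0$ in probability as $\sigma\to0$. Write $b_j=b^{(j)}(o)$ and $\tau=1/(1+\nu b_2)$. Then $s^2/\sigma^2\to\tau/\eta$. Using $\alpha_j=\eta ns^j\mathbb E_qb^{(j)}(o+\theta)$, we obtain, in probability,
$$\frac{\hat\theta-m_\eta}{\sigma^2}\to\frac{\nu\tau^2b_3}{2\eta},\qquad\frac{\bar\theta-m_1}{\sigma^4}\to\nu^2\tau^4b_3\Big(\frac{b_4}6-\frac{\nu\tau b_3^2}4\Big).$$
The product $\nu\tau$ is strictly increasing in $\nu$, so the second limit is nonzero for some $\nu\in\{1,2\}$. It also follows that
$$\frac{\bar\theta-\hat\theta}{\sigma^2}\to-\frac{\nu\tau^2b_3}2,\qquad\frac{\bar\theta-m_\eta}{\sigma^2}\to\Big(\frac1\eta-1\Big)\frac{\nu\tau^2b_3}2 .$$
Bounded convergence gives the lower bounds on the expectations. ∎

### C.3 Proof of Theorem 3.4(iv)

In every round, offer $(0,0)$ and $(e_1,-2\log T)$. Consider the event that $\theta^\star_1\le0$ and that the second arm has returned no reward $1$ before round $t$. It has probability at least $\frac12(1-1/T)\ge\frac14$. On this event, if the second arm has been played $n$ times,
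$$m_1=-\sigma^2n\,\mathbb E_qb'(\theta_1-2\log T),\qquad1/\Sigma_{11}=\eta\big(\sigma^{-2}+n\,\mathbb E_qb''(\theta_1-2\log T)\big),$$
where $m_1$ now denotes the first coordinate of $m$. For Laplace, $\eta=1$ and $\mathbb E_q$ is evaluation at the mode.

In particular, $m_1\le0$ and $\Sigma_{11}\le C$. Since $b'(u),b''(u)\le e^u$, both expectations are at most $CT^{-2}$. So $m_1\ge-C$ and $\Sigma_{11}\ge c\sigma^2$. If $\sigma\beta\ge\log T$, the second arm is then played with probability at least $c$, at a cost of at least $1/4$. Sum over $t$. ∎

### C.4 Proof of the corollaries

For the upper bound in Corollary 3.5, apply Theorem 3.3 with $\beta=1+\delta$ in case (A), and with $\beta=\sqrt\kappa(1+\delta)$ in case (B).

If $\delta\le C\sqrt{\log T}$, the lower bound follows from Theorem 3.4(i). Otherwise, choose $\beta_0=c\delta/\sqrt{\log T}$ so that the exponential in part (iii) equals $T$. For $\beta\le\beta_0$, part (iii) gives regret at least $c\min\{T,\sigma\delta T\}$, and $\sigma T\ge\sqrt{dT\log K}$. For $\beta>\beta_0$, we use part (ii).

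For logistic rewards with $\sigma\delta\ge C\log^{3/2}T$, the case $\beta\le\beta_0$ gives $cT$. The case $\beta>\beta_0$ has $\sigma\beta\ge\log T$, so part (iv) gives $cT$ as well.

In Corollary 3.6, $\sigma=d^{-1/6}$. For VI, $\delta=1$ and condition (A) holds with $\beta=1$. For the other methods, $\sigma\delta=d^{1/6}\ge C\log^{3/2}T$, and Corollary 3.5 applies. ∎

## D Auxiliary lemmas

**(F1) Convex domination (Hargé, 2004).** Let $p$ be a probability measure with mean $\mu$ and a log-concave density with respect to $\mathrm N(0,A)$. Then $\mathbb E_pf\le\mathbb E_{\mathrm N(\mu,A)}f$ for every convex $f$. In particular, if $A=\sigma^2I$, then $\mathbb E_pe^{x^\top(\theta-\mu)}\le e^{\sigma^2\|x\|^2/2}$ for all $x$.

**(F2) Variance bounds.** Let $\pi\propto e^{-U}$, with $\nabla^2U$ bounded and uniformly positive definite. Then $\operatorname{Var}_\pi f\le\mathbb E_\pi[\nabla f^\top(\nabla^2U)^{-1}\nabla f]$ for $f\in C^1\cap L^2(\pi)$ (Brascamp & Lieb, 1976). Combined with the Cramér–Rao inequality, this gives
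$$(\mathbb E_\pi\nabla^2U)^{-1}\preceq\mathrm{Cov}(\pi)\preceq\mathbb E_\pi[(\nabla^2U)^{-1}].$$

**(F3) Moment comparison (Borell, 1974).** Linear images of log-concave vectors are log-concave. A real log-concave variable satisfies $(\mathbb EX^8)^{1/8}\le C\,\mathbb E|X|$. If it is centered with standard deviation $s$, then $\mathbb EX_+\ge cs$, and the Paley–Zygmund inequality gives $\mathbb P(X\ge cs)\ge c$.
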